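# The Price of the Wrong Norm in Optimal Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$ Traveling Salesman Problem asks for a route that minimizes the $p$-norm of the visit times of $n$ destinations. We ask how well an exactly optimal single-vehicle route performs when it is judged by a different norm $L_q$. For every finite $p$ and every $q$, we determine the worst-case ratio over all metrics, up to a factor that depends only on $p$. There is a phase transition at $q=p-1$. For fixed exponents, the ratio is constant when $p-1<q<\infty$, it is $\Theta(\log n)$ when $q=p-1$ or $q=\infty$, and it is $\Theta(n^{(p-1-q)/(pq)})$ when $q<p-1$. We then allow any symmetric norm as the objective, and show that the worst-case ratios of its optimal routes for total delay and for route length have product $\Omega(\log n)$. This trade-off is tight. The best guarantee for all symmetric norms that comes from optimizing one fixed symmetric norm is $\Theta(\sqrt{\log n})$, while the best $L_p$ objective gives $\Theta(\log n)$.

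## 1 Introduction

A planner who routes a vehicle must decide how to aggregate the delays of its clients. Their sum gives the Traveling Repairman Problem (TRP), and their maximum gives the path version of the Traveling Salesman Problem (TSP). Farhadi, Moondra, Tetali and Toriello [FMTT22] study the whole range of $p$-norms, under the name $L_p$ TSP. They propose $p=2$, the Traveling Firefighter Problem (TFP), for damage that grows quadratically with time.

The exponent is a modeling assumption, and it may be wrong. An example in [FMTT22] shows that a shortest route can be arbitrarily bad for the firefighter. The authors wonder in passing whether another exponent is good for all norms, and then design a separate all-norm algorithm. We study the optimal routes themselves:

> What does optimality for one norm of the visit times guarantee for another?

**The Wrong Exponent.** Underestimating a finite exponent costs a factor independent of $n$. So does overestimating it by less than one. Overestimating it by exactly one costs a logarithmic factor, and a larger error costs a power of $n$. Thus an optimal firefighter is within a constant factor of optimal for each fixed $1<q<\infty$, and loses a factor $\Theta(\log n)$ in the worst case both as a repairman and as a salesman.

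**The Safest Objective.** No symmetric norm has optimal routes that are always within a constant factor for both TRP and TSP. We determine the trade-off between the two guarantees. An explicit ordered norm attains it, and is quadratically safer than every $L_p$ norm.

### 1.1 On Related Literature

$L_p$ TSP and TFP are developed in [FTT21, FMTT22]. Golovin, Gupta, Kumar and Tangwongsan [GGKT08] compute one route that is $16$-approximate for all symmetric norms. The factor $8+\varepsilon$ is stated in [FMTT22], although Griesbach, Hommelsheim and Klimm [GHK26] question a subroutine behind it. Gupta, Moondra and Singh [GMS23] prove that a simultaneous $(3+2\sqrt2)$-approximation exists. These results concern specially constructed routes, and we use none of them.

The closest earlier comparison of optimal routes is by Campbell, Vandenbussche and Hermann [CVH08]. They give worst-case bounds relating three objectives: tour length, maximum arrival time and average arrival time. For general finite $p\ne q$, we know of no earlier bound beyond the factor $n^{|1/p-1/q|}$ from Hölder's inequality. We are not aware that the safest symmetric objective has been studied.

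Several ingredients have precedents. Inserting a short subtour to serve many clients early goes back to Blum et al. [BCC+94]. Stein and Wein [SW97] splice two optimal schedules to approximate two objectives. Arora and Karakostas [AK03] split a route into segments with geometrically decreasing numbers of clients, and Sitters [Sit14] uses geometrically decreasing multiplicities to force zigzags on a line. Integrating an inequality between level sets is familiar from good-$\lambda$ arguments in harmonic analysis. For ordered norms as objectives, see [CS19].

### 1.2 Problem Definition & Examples

An instance has an origin $s$ and $n\ge3$ destinations in a metric space. As in [FMTT22], destinations may coincide. A *route* is an ordering of the destinations, traveled from $s$ at unit speed. Its vector of visit times is $\ell^\sigma$. Any walk from $s$ through all destinations can be shortcut to a route without delaying a first visit.

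A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. Such a norm is monotone on nonnegative vectors.

**Definition 1 (Price of the wrong norm).** For symmetric norms $N,N'$, let
$$\rho_n(N,N')=\sup\frac{N'(\ell^\sigma)}{\min_\pi N'(\ell^\pi)}.$$
The supremum is over all instances whose destinations are not all at $s$, and all routes $\sigma$ minimizing $N(\ell^\sigma)$. We write $p$ for the $L_p$ norm, and set $\rho_n(N,\mathrm{all})=\sup_{N'}\rho_n(N,N')$.

Always $\rho_n\ge1$. An example may use fewer than $n$ destinations, since the rest can be placed at $s$. Hölder's inequality gives
$$\rho_n(N,q)\le n^{|1/q-1/q'|}\,\rho_n(N,q').\tag{1}$$

A *stop* is a site holding one or more destinations. A route orders the stops by first visit. By the triangle inequality, its visit times are at least those obtained by serving the stops completely in that order. Hence, if one order of the stops is strictly cheaper than all others, every optimal route has visit times at least those of this order.

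**Example 2 (A distant destination).** On the line, let $s=0$. Put one destination at $-1$, $n-2$ destinations at $\eta\in(0,1)$, and one at $D\ge3$. The order $(-1,\eta,D)$ has times $1,\ 2+\eta,\ D+2$. Every other order has some time at least $D+2+2\eta$. So the first order is the unique $L_p$-optimal one if $p=\infty$ or
$$n3^p\le 2\eta pD^{p-1}.$$
This holds for all $p\ge3$ when $\eta=n^{-1/3}$ and $D=9n^{2/3}$. The total delay is then $\Omega(n)$, against $O(n^{2/3})$ for the order $(\eta,-1,D)$. Therefore $\rho_n(p,1)=\Omega(n^{1/3})$, uniformly over $3\le p\le\infty$.

The example suggests the threshold. The distant destination charges about $D^{p-1}$ per unit of detour, but contributes only $D^q$ to the $q$-th power of the $L_q$ cost.

### 1.3 Summary of Results & Techniques

For $1\le p<\infty$ and $1\le q\le\infty$, define
$$\gamma=\frac{p-1}{pq}-\frac1p\in[-1,1],\qquad \Lambda=\int_1^n u^{\gamma-1}\,du.$$
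Thus $\Lambda=(n^\gamma-1)/\gamma$, except that $\Lambda=\ln n$ when $q=p-1$.

**Theorem 3.** *Fix $P<\infty$. For all $1\le p\le P$, $1\le q\le\infty$ and $n\ge3$,*
$$\rho_n(p,q)=\Theta\big(\min\{q,\ln n\}+\Lambda\big),$$
*with constants depending only on $P$.*

For the firefighter, this reads $\rho_n(2,q)=\Theta(\min\{q^2/(q-1),\ln n\})$, where the fraction is infinite at $q=1$ and $q=\infty$.

The upper bounds are proved in Section 2. We splice prefixes of a competing route into the optimal route, and integrate the resulting inequalities over all time scales. The lower bounds, in Section 3, use a circle in the Euclidean plane and a caterpillar tree. They hold for every optimal route of those instances. In Section 4 we fit the same two constructions to an arbitrary norm.

**Theorem 4.** *There is an absolute constant $c>0$ such that every symmetric norm $N$ on $\mathbb R^n$ satisfies*
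$$\rho_n(N,1)\cdot\rho_n(N,\infty)\ge c\log n.$$

Write $x_{(1)}\ge\dots\ge x_{(n)}$ for the sorted absolute values of $x$. For $0<\varepsilon\le1$, consider the ordered (Lorentz) norm
$$N_\varepsilon(x)=\sum_{k=1}^n\big(k^\varepsilon-(k-1)^\varepsilon\big)\,x_{(k)}.$$

**Theorem 5.** *For $0<\varepsilon\le1$, with absolute constants,*
$$\rho_n(N_\varepsilon,1)=O(1/\varepsilon),\qquad \rho_n(N_\varepsilon,\infty)=O(1+\varepsilon\log n),\qquad \rho_n(N_\varepsilon,\mathrm{all})=O(1/\varepsilon+\varepsilon\log n).$$

So $N_\varepsilon$ matches Theorem 4 for every $\varepsilon\in[1/\log_2n,1]$.

**Corollary 6.** *With $N$ ranging over the symmetric norms on $\mathbb R^n$,*
$$\inf_N\rho_n(N,\mathrm{all})=\Theta(\sqrt{\log n}),\qquad \inf_{1\le p\le\infty}\rho_n(p,\mathrm{all})=\Theta(\log n).$$

| Optimized for | Judged by | Worst-case ratio | Reference |
|---|---|---|---|
| $L_p$ | $L_q$, $q<p-1$ | $\Theta(n^{(p-1-q)/(pq)})$ | Theorem 3 |
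| $L_p$ | $L_q$, $q=p-1$ | $\Theta(\log n)$ | Theorem 3 |
| $L_p$ | $L_q$, $p-1<q<\infty$ | $\Theta(1)$ | Theorem 3 |
| $L_p$ | $L_\infty$ | $\Theta(\log n)$ | Theorem 3 |
| best exponent | all symmetric norms | $\Theta(\log n)$ | Corollary 6 |
| best symmetric norm | all symmetric norms | $\Theta(\sqrt{\log n})$ | Corollary 6 |

*Table 1: Guarantees of exactly optimal routes. In the first four rows, $p<\infty$ and $q$ are fixed.*

## 2 Guarantees for Optimal $L_p$ Routes

Throughout, $\sigma$ and $\pi$ are routes with visit times $x$ and $y$. All our upper bounds compare an optimal $\sigma$ with the following modifications of it.

**Lemma 7 (Splicing).** *Let $t,\tau\ge0$ and $S=\{v:y_v\le\tau\}$.*

*(a) Some route has times $z$ with $z_v\le y_v$ for $v\in S$, and $z_v\le x_v+2\tau$ for all $v$.*

*(b) Let $t_0=\max(\{0\}\cup\{x_v:v\in S,\ x_v\le t\})$. Some route has times $z$ with*
$$z_v\le x_v\ \text{ if }x_v\le t_0,\qquad z_v\le t_0+2\tau\ \text{ if }v\in S,\qquad z_v\le x_v+2\tau\ \text{ for all }v.$$

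*Proof.* Following $\pi$ through $S$ and returning to $s$ gives a closed walk through $S\cup\{s\}$ of length at most $2\tau$. For (a), travel this walk and then $\sigma$. For (b), note that $\sigma$ is at a point of $S\cup\{s\}$ at time $t_0$. Travel the closed walk from that point, and then resume $\sigma$. ∎

### 2.1 Above the Threshold

**Lemma 8.** *If $p,q\in[1,\infty)$ and $q>p-1$, then $\rho_n(p,q)\le\dfrac{32q(q+1)}{q-p+1}$.*

*Proof.* Let $\sigma$ be $L_p$-optimal and $\pi$ be $L_q$-optimal. Both serve any destinations at $s$ at time zero. We discard those destinations, so that all $y_v>0$. Put
$$\delta=q-p+1\in(0,q],\quad \eta=\frac{\delta}{16q(q+1)},\quad \lambda=1+2\eta,\quad Y_v=\frac{y_v}{\eta},\quad Z_v=\max\{x_v,Y_v\}.$$
For $t>0$, apply Lemma 7(b) with $\tau=\eta t$. Optimality of $\sigma$ gives
$$\sum_{v:\,Y_v\le t<x_v}\big(x_v^p-(\lambda t)^p\big)\le\sum_{v:\,Y_v>t}\big((x_v+2\eta t)^p-x_v^p\big).$$
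On the left, $x_v=Z_v$, and by convexity each term is at least $p(\lambda t)^{p-1}(Z_v-\lambda t)$. Each term on the right is at most $2\eta t\,p(\lambda Z_v)^{p-1}$. Multiplying by $t^{q-p-1}/(p\lambda^{p-1})$, we get
$$\sum_{v:\,Y_v\le t<Z_v}(Z_v-t-2\eta t)\,t^{q-2}\le2\eta\, t^{\delta-1}\sum_{v:\,Y_v>t}Z_v^{p-1}.$$
Integrate over $t>0$. The right side is integrable because $\delta>0$. With $\Phi(r)=\int_r^1(1-u)u^{q-2}\,du$, the result is
$$\sum_vZ_v^q\,\Phi(Y_v/Z_v)\le\frac{2\eta}{q}\sum_vZ_v^q+\frac{2\eta}{\delta}\sum_vZ_v^{p-1}Y_v^\delta\le\frac{\|Z\|_q^q}{4q(q+1)}.$$

The function $w\mapsto\Phi(w^{1/q})$ is convex, since its derivative is $(1-w^{-1/q})/q$. Jensen's inequality with weights $Z_v^q/\|Z\|_q^q$ yields
$$\Phi\big(\|Y\|_q/\|Z\|_q\big)\le\frac1{4q(q+1)}.$$
On the other hand, substituting $u=(1+w)/2\ge w$ gives
$$\Phi(1/2)\ge\int_{1/2}^1(1-u)u^{q-1}du\ge\frac14\int_0^1(1-w)w^{q-1}dw=\frac1{4q(q+1)}.$$
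As $\Phi$ is strictly decreasing on $(0,1]$, we conclude that $\|x\|_q\le\|Z\|_q\le2\|Y\|_q=2\|y\|_q/\eta$. ∎

### 2.2 At and Below the Threshold

For $q\le p-1$, the integral above diverges at zero. We cut it off and use a weight made of two powers.

**Lemma 9.** *If $p<\infty$ and $1\le q\le p-1$, then $\rho_n(p,q)\le8n^\gamma+p^22^{p+3}\Lambda$.*

*Proof.* Let $\sigma$ be $L_p$-optimal, and scale so that $\|y\|_q=1$. Put $a=n^{-1/q}$ and $\bar y_v=\max\{y_v,a\}$. Then $a\le\bar y_v\le1$ and $\sum_v\bar y_v^q\le2$. For $\tau\ge a$, Lemma 7(a) and optimality give
$$\sum_{\bar y_v\le\tau}x_v^p\le\sum_{\bar y_v\le\tau}\bar y_v^p+2p\tau\sum_{\bar y_v>\tau}(x_v+2\bar y_v)^{p-1}.\tag{2}$$
Let $\theta=p-1-q=pq\gamma\ge0$. Define a decreasing weight, a norm, and a number by
$$\psi(\tau)=a^\theta\tau^{q-p}+\tau^{-q/(p-1)},\qquad \|u\|_\psi^p=\sum_v|u_v|^p\psi(\bar y_v),\qquad H=\int_a^1-\tau\psi'(\tau)\,d\tau.$$
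Integrating (2) against $-\psi'(\tau)\,d\tau$ over $[a,\infty)$ gives
$$\|x\|_\psi^p\le\|\bar y\|_\psi^p+2pH\sum_v(x_v+2\bar y_v)^{p-1}.$$

Since $p-q/(p-1)\ge q$, we have $\|\bar y\|_\psi^p\le4$. As $p\ge2$, also $\|\bar y\|_\psi\le2$. The second term of $\psi$ gives $\psi(\bar y_v)^{1-p}\le\bar y_v^q$. Hölder's inequality therefore shows that $\sum_v|u_v|^{p-1}\le2\|u\|_\psi^{p-1}$ for every $u$. Consequently
$$\|x\|_\psi^p\le4+4pH(\|x\|_\psi+4)^{p-1}.$$
Either $\|x\|_\psi\le4$, or we may divide by $\|x\|_\psi^{p-1}\ge4$. In both cases $\|x\|_\psi\le4+p2^{p+1}H$.

Hölder's inequality and the first term of $\psi$ give
$$\|x\|_q\le\Big(\sum_vx_v^p\,\bar y_v^{\,q-p}\Big)^{1/p}\Big(\sum_v\bar y_v^q\Big)^{1/q-1/p}\le2a^{-\theta/p}\|x\|_\psi=2n^\gamma\|x\|_\psi.$$
Finally, $-\tau\psi'(\tau)\le p\psi(\tau)$. Substituting $\tau=e^{-u}$,
$$H\le p\int_0^{(\ln n)/q}\big(e^{-\theta u}+e^{-\theta u/(p-1)}\big)du\le2p\int_0^{(\ln n)/q}e^{-\theta u/p}du=\frac{2p}{q}\,n^{-\gamma}\Lambda.$$
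The last three bounds prove the lemma. ∎

*Proof of the upper bound in Theorem 3.* Let $Q=\min\{1/|\gamma|,\ln n\}\ge1$. For $u\ge0$ we have $\frac12\min\{u,1\}\le1-e^{-u}\le\min\{u,1\}$, so
$$\tfrac12Q\max\{1,n^\gamma\}\le\Lambda\le Q\max\{1,n^\gamma\}.\tag{3}$$
There are four cases.

- If $q\le p-1$, Lemma 9 and (3) give $O(\Lambda)$.
- If $p-1<q<p$, Lemma 8 gives $O(1/|\gamma|)$, since $|\gamma|\le q-p+1$. Lemma 8 at $q'=q+1/\ln n$, together with (1), gives $O(\ln n)$. So the ratio is $O(Q)=O(\Lambda)$.
- If $p\le q\le p+\ln n$, then $q/(q-p+1)\le p$. Lemma 8 gives $64pq=O(\min\{q,\ln n\})$.
- If $q>p+\ln n$, apply (1) with $q'=p+\ln n$ to get $O(\ln n)$. ∎

## 3 Matching Lower Bounds

For a symmetric norm $N$, let $\phi(k)$ be the norm of a vector with $k$ ones and $n-k$ zeros. Say that $\omega\ge0$ *supports* $N$ at $x\ge0$ if $\langle\omega,x\rangle=N(x)$ and $\langle\omega,z\rangle\le N(z)$ for all $z$. Such a vector exists by duality and sign invariance, and it satisfies
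$$N(z)-N(x)\ge\langle\omega,z-x\rangle.\tag{4}$$
For $L_p$ with $p<\infty$, we may take $\omega_v$ proportional to $x_v^{p-1}$. By (4), optimality can be certified with a linear objective.

### 3.1 The Circle

Let $u_k=(\cos2\pi\sqrt2k,\ \sin2\pi\sqrt2k)$ in the Euclidean plane. The origin is $s=u_0$, and the stops are $u_1,\dots,u_m$. The *natural order* $u_1,\dots,u_m$ reaches $u_k$ at time $kh$, where $h=|u_1-u_0|\in(1,2)$. Walking around the circle reaches every stop by time $2\pi$.

**Lemma 10.** *Give $u_k$ a weight $\mu_k>0$, with $\mu_{k+1}\le\mu_k/100$. The weighted sum of visit times of any other order exceeds that of the natural order by at least $\mu_m/(8m)$.*

*Proof.* Let $r\ge1$ be an integer and $r'$ the integer nearest to $r\sqrt2$. Since $|2r^2-r'^2|\ge1$, we have $|r\sqrt2-r'|\ge1/(r\sqrt2+r')\ge1/(4r)$. Hence
$$|u_{k+r}-u_k|=2\sin(\pi|r\sqrt2-r'|)\ge1/r.$$
For $j>i\ge1$, put $a=|u_{i-1}-u_j|$ and $b=|u_j-u_i|$. The chord $u_{i-1}u_i$ subtends the angle $(\sqrt2-1)\pi$ or $(2-\sqrt2)\pi$ at $u_j$. Both are less than $2\pi/3$, so $h^2\le a^2+ab+b^2$. Therefore
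$$a+b-h\ge\frac{ab}{a+b+h}\ge\frac{\min\{a,b\}}4\ge\frac1{4(j-i+1)}.\tag{5}$$

Consider an order that first differs from the natural one in position $i$. Let $j>i$ be the least index of a stop served between $u_{i-1}$ and $u_i$. Form a new order: first the stops of index less than $j$, in their old relative order, and then $u_j,\dots,u_m$.

No stop of index less than $j$ is delayed. The stop $u_i$ now directly follows $u_{i-1}$, so it gains at least the amount in (5). Both orders start with $u_1,\dots,u_{i-1}$, so a stop $u_k$ with $k\ge j$ is delayed by at most $2(k-i+1)$. The total weighted delay is at most
$$\mu_i\sum_{r\ge j-i}\frac{2(r+1)}{100^r}\le\frac{\mu_i}{j-i+1}\sum_{r\ge1}\frac{2(r+1)^2}{100^r}<\frac{\mu_i}{8(j-i+1)}.$$
Thus every order other than the natural one can be improved by at least $\mu_i/(8(j-i+1))\ge\mu_m/(8m)$. The lemma follows. ∎

**Lemma 11.** *For $p\le P$, we have $\rho_n(p,q)=\Omega(\min\{q,\ln n\})$, with a constant depending only on $P$.*

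*Proof.* Let $A=100\cdot2^{\lceil P\rceil}$ and $m=\lfloor\min\{q,\log_An\}\rfloor$. As $\rho_n\ge1$, we may assume $m\ge1$. Place $A^{m-k}$ destinations at $u_k$, for a total of at most $A^m\le n$.

At the natural visit times, the supporting weights of the stops are proportional to $A^{m-k}k^{p-1}$. By Lemma 10 and (4), the natural order is the unique optimal one. Its $L_q$ cost is at least $m$. Walking around the circle costs at most $2\pi A^{m/q}\le2\pi A$. ∎

### 3.2 The Caterpillar

This construction repeats Example 2 at many scales. Choose times and gaps
$$t_0>t_1>\dots>t_m>t_{m+1}=0,\qquad0<g_j\le t_j-t_{j+1}\quad(1\le j\le m).$$
The spine is a path $s=c_{m+1},c_m,\dots,c_1,f$. Its edge $c_{j+1}c_j$ has length $g_j$, and its edge $c_1f$ has length $t_0-t_1$. At the midpoint of $c_{j+1}c_j$, attach a leg of length $(t_j-t_{j+1}-g_j)/2$ ending at $b_j$.

Place $k\ge1$ destinations at $f$, $k$ at each $b_j$, and $w_j\ge k$ at each $c_j$, for $1\le j\le m$. *Level $j$* consists of $b_j$ and $c_j$, and level $0$ consists of $f$. We compare two routes.

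- The *natural order* is $b_m,c_m,\dots,b_1,c_1,f$. It reaches $b_j$ at time $(t_j+t_{j+1})/2$, $c_j$ at time $t_j$, and $f$ at time $t_0$. Its vector $x$ of visit times does not depend on the gaps.
- The *express route* follows the spine to $c_1$, returns to $s$, and then follows the natural order. It reaches $c_j$ by time $\sum_{i\ge j}g_i$, and all other stops by time $t_0+2t_1$.

**Lemma 12.** *Let $\omega$ be a positive multiple of a vector supporting $N$ at $x$, and let $\mu_j$ be the total $\omega$-weight of level $j$. Suppose that*

*(i) $N(x)<2(t_0-t_1)\phi(k)$, and*

*(ii) $g_j\sum_{i<j}\mu_i>\sum_{i\ge j}\mu_it_i$ for $1\le j\le m$.*

*Then the natural order is the unique $N$-optimal order.*

*Proof.* Consider another order, with times $z$. If $f$ is not last, then at least $k$ destinations wait until time $2(t_0-t_1)$ or later, and (i) applies.

Otherwise, let $u$ be the last stop in the natural order that is served before one of its natural predecessors $u'$. Then $u$ has some level $j\ge1$. The stops that naturally follow $u$ are served last, in their natural order. Let $u^+$ be the first of them.

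Before reaching $u^+$, the route traverses each edge at least as often as the natural route does. Consider the half-edge of the spine that ends at $u$ if $u=c_j$, or at the foot of its leg if $u=b_j$. It has length $g_j/2$, and it separates $s,u'$ from $u,u^+$. It is therefore crossed at least three times instead of once.

So every destination of level less than $j$ is delayed by at least $g_j$. A destination of level $i\ge j$ gains at most $t_i$. By (ii), $\langle\omega,z-x\rangle>0$, and (4) gives $N(z)>N(x)$. ∎

**Lemma 13.** *For $p\le P$, we have $\rho_n(p,q)=\Omega(\Lambda)$, with a constant depending only on $P$.*

*Proof.* Put $A=2^{\lceil P^2+P\rceil}$ and $\kappa=(P+1)2^{P+5}$. If $p<3/2$ then $\gamma\le-1/3$, and if $q>p$ then $\gamma\le-1/p^2$. In these cases, and also when $n<A^3$, we have $\Lambda=O(1)$. So assume $p\ge3/2$, $q\le p$ and $n\ge A^3$.

**Parameters.** With $Q$ as in (3), let $m=\max\{1,\lfloor Q/(3\ln A)\rfloor\}$. Then $m=\Theta(Q)$, $m|\gamma|\le1$ and $A^{3m}\le n$.

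Let $T=\lfloor n/A^{3m}\rfloor$ if $\gamma>0$, and $T=1$ otherwise. Put $R=T^\gamma\ge1$. If $\gamma>0$, then $R\ge n^\gamma/(2A^3)$. By (3), it suffices to exhibit a ratio $\Omega(mR)$.

Use a caterpillar with levels $0,\dots,2m$, with $k=1$ and $t_0=1$. Let $(T_j,R_j)=(1,1)$ for $j\le m$, and $(T_j,R_j)=(T,R)$ for $j>m$. Put $K_j=1+j/\kappa$, and for $1\le j\le2m$ define
$$w_j=T_jA^j,\qquad\nu_j=\frac{K_j^p}{\kappa R_j},\qquad t_j=\Big(\frac{\nu_j}{w_j}\Big)^{1/(p-1)},\qquad g_j=\frac{t_j}{2K_jR_j}.$$
There are at most $1+2m+2TA^{2m}\le TA^{3m}\le n$ destinations. Since $K_{j+1}\le2K_j$,
$$t_{j+1}/t_j\le(2^p/A)^{1/(p-1)}\le2^{-p-1}\qquad(0\le j<2m).$$
In particular, $g_j\le t_j/2\le t_j-t_{j+1}$, so the gaps are admissible.

**Optimality.** Take $\omega_v=x_v^{p-1}$. Then $\mu_0=1$, and $\nu_j\le\mu_j\le2\nu_j$ for $j\ge1$. Also $\nu_{j+1}t_{j+1}\le\nu_jt_j/2$, so
$$\sum_{i\ge j}\mu_it_i\le4\nu_jt_j=\frac{8K_j^{p+1}}{\kappa}\,g_j.$$
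Let $j'=\min\{j-1,m\}$. Then $K_j\le2K_{j'}$, and
$$\sum_{i<j}\mu_i\ge1+\sum_{i=1}^{j'}\frac{K_i^p}{\kappa}\ge1+\int_1^{K_{j'}}u^p\,du\ge\frac{K_j^{p+1}}{(p+1)2^{p+1}}.$$
The choice of $\kappa$ now gives (ii). For (i), observe that
$$\|x\|_p\le\|x\|_p^p\le1+4\nu_1t_1\le1+2/\kappa<3/2\le2(1-t_1).$$
By Lemma 12, the natural order is the unique $L_p$-optimal one.

**Cost in $L_q$.** Put $\beta=(p-1-q)/(p-1)=pq\gamma/(p-1)$. Then
$$w_jt_j^q=\nu_j\Big(\frac{\kappa A^j}{K_j^p}\Big)^\beta(R_jT_j)^\beta.$$
The middle factor is $\Theta(1)$, because its base lies in $[1,\kappa A^{2m}]$ and $m|\beta|\le3P$. The last factor equals $R_j^{q+1}$, because $(1+\gamma)\beta=(q+1)\gamma$. Hence
$$w_jt_j^q=\Theta(K_j^pR_j^q).$$
Summing over $m<j\le2m$ gives $\|x\|_q^q=\Omega(m^{p+1}R^q)$.

The express route reaches $c_j$ by time $\sum_{i\ge j}g_i\le2g_j=t_j/(K_jR_j)$. It reaches the other $2m+1$ destinations by time $2$. Its times $y$ therefore satisfy
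$$\|y\|_q^q=O\Big(m+\sum_{j=1}^{2m}K_j^{p-q}\Big)=O(m^{p+1-q}).$$
Thus $\|x\|_q/\|y\|_q=\Omega(mR)$. ∎

Lemmas 11 and 13 complete the proof of Theorem 3.

## 4 The Safest Symmetric Objective

### 4.1 A Trade-off for Every Norm

Fix a symmetric norm $N$, and let
$$\Gamma=\log_2\frac{\phi(n)}{\phi(1)}\ge0.$$
This number compares the cost of delaying everyone with the cost of delaying one destination. We use the circle when it is large and the caterpillar when it is small.

**Lemma 14.** $\rho_n(N,\infty)=\Omega(1+\Gamma)$, *with an absolute constant.*

*Proof.* Let $m=\lfloor\Gamma/13\rfloor$, which we may assume is positive, and let $B=128$. We want multiplicities on the circle for which the supporting weights decrease geometrically. Those weights depend on the multiplicities, so we use a fixed point.

For real $k\in[0,n]$, let $\mathbf 1_k$ have $i$-th coordinate $\min\{1,\max\{0,k-i+1\}\}$. For $k_1=n$ and $k_2,\dots,k_m\in[0,n]$, put $\xi=\sum_j\mathbf 1_{k_j}$. Consider the compact convex set
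$$\mathcal W=\{\omega:\ \omega_1\ge\dots\ge\omega_n\ge0,\ \ \langle\omega,z\rangle\le N(z)\text{ for all }z\}.$$
Since $\xi$ is nonincreasing, sorting a supporting vector shows that $\max_{\omega\in\mathcal W}\langle\omega,\xi\rangle=N(\xi)$. Write $W(k)=\langle\omega,\mathbf 1_k\rangle$.

Map $(\omega,k_2,\dots,k_m)$ to the set of all $(\omega',k_2',\dots,k_m')$ such that

- $\omega'$ maximizes $\langle\cdot,\xi\rangle$ over $\mathcal W$, and
- $k_j'$ is the point of $[0,n]$ nearest to $k_j+B^{1-j}W(n)-W(k_j)$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point. There $\omega$ supports $N$ at $\xi$, so $W(n)>0$. Rescale $N$ and $\omega$ so that $W(n)=1$.

If $W(k_j)<B^{1-j}$, the fixed point condition forces $k_j=n$, which is impossible. If $W(k_j)>B^{1-j}$, it forces $k_j=0$, which is also impossible. Hence $W(k_j)=B^{1-j}$ for every $j$. It follows that $\phi(n)\le N(\xi)=\sum_jW(k_j)\le2$, and so
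$$\omega_i\le\phi(1)\le E:=2^{1-13m}\le B^{-m}\qquad\text{for all }i.$$

Let $n_j=\lfloor k_j\rfloor$ and $n_{m+1}=0$. Place the destinations $i$ with $n_{j+1}<i\le n_j$ at $u_j$. Rounding lowers each $W(k_j)$ by at most $E$. The weight $\mu_j=W(n_j)-W(n_{j+1})$ of $u_j$ therefore satisfies
$$(B-2)B^{-j}\le\mu_j\le B^{1-j}.$$
So every stop is nonempty, and Lemma 10 applies.

The natural times are $x=h\sum_j\mathbf 1_{n_j}\le h\xi$. They satisfy $\langle\omega,x\rangle\ge hN(\xi)-2mE\ge N(x)-2mE$. Any other order, with times $z$, has
$$N(z)\ge\langle\omega,z\rangle\ge N(x)-2mE+\frac{B^{-m}}{8m}>N(x),$$
because $32m^2<2^{6m}$. Thus every $N$-optimal route has length at least $m$, while a route of length at most $2\pi$ exists. ∎

**Lemma 15.** $\rho_n(N,1)=\Omega\big(\log n/(1+\Gamma)\big)$, *with an absolute constant.*

*Proof.* Let $G=\lfloor5\Gamma\rfloor+1$ and $m=\lfloor\log_2n/(3G)\rfloor$. We may assume $m\ge1$. The $G$ ratios $\phi(8^{(i+1)m})/\phi(8^{im})$, for $0\le i<G$, have product at most $2^\Gamma$. One of them is therefore at most $2^{1/5}<1.15$. After rescaling $N$, we have an integer $k$ with
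$$8^mk\le n,\qquad\phi(k)=1,\qquad\phi(8^mk)\le1.15.$$

Use a caterpillar with this $k$, with $t_0=2$, and with $t_j=2^{-j}$ and $w_j=km2^j$ for $1\le j\le m$. It has at most $8^mk$ destinations. Its natural times $x$ are already determined, so we can choose $\omega$ supporting $N$ at $x$ *before* choosing the gaps.

The level weights satisfy $\mu_0\le1$ and $\sum_{i\ge0}\mu_i\le1.15$. Moreover,
$$2\le N(x)=\langle\omega,x\rangle\le2\mu_0+\tfrac12(1.15-\mu_0).$$
Hence $\mu_0\ge0.95$, $\sum_{i\ge1}\mu_i\le0.2$ and $N(x)<3$. The last inequality is condition (i) of Lemma 12. Now set
$$g_j=2\sum_{i\ge j}\mu_it_i+\frac{t_j}{10m}.$$
Then $0<g_j\le t_j/2\le t_j-t_{j+1}$, and (ii) holds because $\mu_0>1/2$. Every $N$-optimal route thus has total delay at least $\sum_jw_jt_j=km^2$.

On the express route, the destinations at the stops $c_j$ have total delay at most
$$\sum_ig_i\sum_{j\le i}w_j\le2km\sum_i\frac{g_i}{t_i}\le2km\Big(4\sum_{i\ge1}\mu_i+\frac1{10}\Big)\le2km.$$
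The other $k(m+1)$ destinations wait at most $3$ each. The total is at most $8km$, so the ratio is at least $m/8$. ∎

*Proof of Theorem 4.* Multiply the bounds of Lemmas 14 and 15. ∎

### 4.2 Ordered Norms Attain the Trade-off

*Proof of Theorem 5.* Let $\sigma$ be $N_\varepsilon$-optimal with times $x$, and let $\pi$ be any route with times $y$. Write $r_x(u)=|\{v:x_v>u\}|$, so that
$$N_\varepsilon(x)=\int_0^\infty r_x(u)^\varepsilon\,du.$$
For real $k>0$, let $X(k)=\min\{u\ge0:r_x(u)\le k\}$. This equals $x_{(\lfloor k\rfloor+1)}$ for $k<n$, and zero otherwise. Define $Y(k)$ from $y$ in the same way. We claim that for all reals $0<k<a\le b$,
$$\big(X(a)-X(b)\big)(a^\varepsilon-k^\varepsilon)\le2Y(k)\,(b+k)^\varepsilon.\tag{6}$$

Apply Lemma 7(b) with $\tau=Y(k)$ and $t=X(b)$. At most $k$ destinations lie outside $S$, and they include every $v$ with $t_0<x_v\le t$. Hence $r_x(t_0)\le b+k$. The spliced route has $r_z(u)\le r_x(u)$ for $u<t_0$. For $u\ge t_0$, it has
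$$r_z(u)\le b+k\qquad\text{and}\qquad r_z(u+2\tau)\le\min\{r_x(u),k\}.$$
Since $N_\varepsilon(x)\le N_\varepsilon(z)$,
$$\int_{t_0}^\infty\big(r_x(u)^\varepsilon-\min\{r_x(u),k\}^\varepsilon\big)\,du\le2\tau(b+k)^\varepsilon.$$
The integrand is nonnegative, and it is at least $a^\varepsilon-k^\varepsilon$ on $[X(b),X(a))$. This proves (6).

**Total delay.** Take $a=2k$ and $b=4k$ in (6), divide by $(2^\varepsilon-1)k^\varepsilon$, and integrate over $k>0$. This gives
$$\frac{\|x\|_1}{4}\le\frac{2\cdot5^\varepsilon}{2^\varepsilon-1}\|y\|_1.$$
As $2^\varepsilon-1\ge\varepsilon\ln2$, we obtain $\rho_n(N_\varepsilon,1)\le58/\varepsilon$.

**Length.** Let $\beta=2^{1/\varepsilon}\ge2$. For an integer $i\ge1$, take $a=\beta^ik$ and $b=\beta^{i+1}k$. Then $a^\varepsilon-k^\varepsilon\ge2^{i-1}k^\varepsilon$ and $(b+k)^\varepsilon\le2^{i+2}k^\varepsilon$, so
$$X(\beta^ik)-X(\beta^{i+1}k)\le16Y(k).$$
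The left side vanishes once $\beta^ik\ge n$. Summing over $i$ gives
$$X(\beta k)\le16\,\varepsilon\log_2(n/k)\,Y(k)\qquad(0<k\le n).\tag{7}$$
Taking $k=1/(2\beta)$ yields $\rho_n(N_\varepsilon,\infty)\le16(2+\varepsilon\log_2n)$.

**All norms.** With $a=2k$ and $b=\beta k$, inequality (6) gives $X(2k)-X(\beta k)\le12Y(k)/\varepsilon$. Add (7), and take $k=j/2-1/4$ for $j=1,\dots,n$. We obtain
$$x_{(j)}\le C\,y_{(\lceil j/2\rceil)},\qquad C=12/\varepsilon+16\,\varepsilon\log_2(4n).$$
The vector $(y_{(\lceil j/2\rceil)})_j$ is a sum of two nonnegative vectors, each dominated by a permutation of $y$. Hence $N'(x)\le2C\,N'(y)$ for every symmetric norm $N'$. ∎

*Proof of Corollary 6.* Theorem 4 gives $\rho_n(N,\mathrm{all})=\Omega(\sqrt{\log n})$ for every $N$. Theorem 5 with $\varepsilon=1/\sqrt{\log_2n}$ matches this bound.

Since $N_1$ is the $L_1$ norm, Theorem 5 also gives $\rho_n(1,\mathrm{all})=O(\log n)$. Conversely, for $p\le3$, Theorem 3 gives $\rho_n(p,\infty)=\Omega(\log n)$. For $3\le p\le\infty$, Example 2 gives $\rho_n(p,1)=\Omega(n^{1/3})$. The constants in both lower bounds are absolute. ∎

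## 5 Concluding Remarks

Every instance has a route that is within a constant factor for all symmetric norms. We have shown that minimizing a symmetric norm fixed in advance need not find such a route, and that the best such objective loses a factor $\Theta(\sqrt{\log n})$. Within the $L_p$ family, a planner who is unsure of a finite exponent keeps a guarantee independent of $n$ by erring on the low side.

Our guarantees concern exact optima for one vehicle. They make no claim about the output of approximation algorithms. Several questions remain.

- What is the exact value of $\sup_n\rho_n(1,2)$, the price of sending an optimal repairman to fight fires?
- What replaces Theorem 3 when $p$ grows with $n$?
- What are the ratios for several vehicles with different depots? Lemma 7(b) relies on one closed walk through all early destinations, which is no longer available.
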